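# The Falsification Gap of the Zonotopic Mixture Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zonotopic mixture filter discards a mode history when its innovation leaves a zonotope. A discarded history is inconsistent with the data, but a surviving history comes with no guarantee. This paper asks by what factor the noise and initial-state bounds must be inflated for every survivor to become consistent. With the Frobenius-optimal gain, this factor can grow without bound over time, even for one state. For the best filter, its worst case over models with $n$ states is $2^{\Theta(n)}$. A causal gain rule, run without generator or mixture reduction, achieves $(n+1)20^{n+1}$ for every system, mixture and horizon. Conversely, for each factor below $(6/5)^{\lfloor (n-1)/4\rfloor}$, there is a model on which it is not achieved by any filter that recursively propagates one zonotope or ellipsoid per history, whatever its update rule and number of generators. If the modes differ only in their centers, the gap is polynomial: for each horizon, there exist gains with which the unreduced filter achieves any factor above $(2n+\sqrt{n_y})^2$, where $n_y$ is the number of outputs.

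## 1 Introduction

Set-membership estimators enclose the states that are compatible with a model and a data record, and they reject the model when no such state remains. The second function underlies guaranteed fault detection and mode identification. It is also central to the zonotopic mixture filter (ZMF) of González, Cedeño and Puig [1]. There, each noise sample lies in a randomly drawn zonotope, one observer runs per mode history, and the data affect the weights only through the rejection of histories.

Two approaches to rejection are common. Exact methods keep all past constraints, either in a constrained zonotope [6] or in a feasibility program [7], and solve a problem that grows with the horizon. Recursive methods instead replace the current set by an ellipsoid [2,3] or a zonotope [4,5] after each measurement. The ZMF is of the second kind, so its test is one-sided. As noted in [1], a history that passes need not be consistent.

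The available theory says little about how inconsistent such a history can be. Boundedness of the enclosures is known under detectability conditions, with constants that depend on the system [5,8]. For banks of set-valued observers, there are sufficient conditions under which false modes are eventually eliminated [9]. We are not aware of a published converse to the innovation test, or of a lower bound on what recursive zonotopic filters must lose.

We measure the loss by the *falsification gap*, the factor by which all generator matrices must be inflated so that every surviving history explains the data. The main contributions are as follows.

- **C1** We construct a causal gain rule for which the unreduced ZMF has gap at most $(n+1)20^{n+1}$ (Theorem 1). The bound depends only on the state dimension $n$ and needs no stability or detectability. The gain proposed in [1] admits no such bound (Proposition 1).
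- **C2** We prove that exponential growth in $n$ is unavoidable in the worst case over models and horizons (Theorem 2). This holds for every filter that recursively propagates one zonotope or ellipsoid per history, including filters with data-dependent updates and arbitrarily many generators.
- **C3** We show that the exponential growth requires mode-dependent generator matrices. When these are shared, gains designed for a given horizon bring the gap of the unreduced ZMF to $O(n^2+n_y)$, uniformly in that horizon (Theorem 3). This is an existence result.

Three ideas in the proofs have precedents. The levels used for C1 are analogous to the edge ranks with which Lee and Sidiropoulos [10] keep distortion from accumulating along a path decomposition. The obstruction in C2 is Hlawka's inequality, whose role for zonotopes goes back to Witsenhausen [11]. The proof of C3 combines a time-varying form of the Boyd–Doyle inequality [12] with a reweighting of least squares similar to that used in oblivious routing [13].

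Section 2 states the problem, and Section 3 recalls the ZMF. Sections 4, 5 and 6 develop C1, C2 and C3, and Section 7 concludes. Three lemmas are proved in the appendices.

## 2 System description and problem formulation

### 2.1 Notation and preliminaries

A zonotope is a set $\langle c,E\rangle=\{c+E\xi:\|\xi\|_\infty\le1\}$, and it is *centered* if $c=0$. We write $[\pm g]$ for the segment $\langle0,g\rangle$, $\mathcal B_n$ for $[-1,1]^n$, and $e_i$ for the $i$th unit vector. Sums of sets are Minkowski sums, and limits of sets are taken in the Hausdorff metric. The half-width of a compact set $\mathcal K$ along $c$ is
$$\ell_{\mathcal K}(c)=\tfrac12\Big(\max_{x\in\mathcal K}c^\top x-\min_{x\in\mathcal K}c^\top x\Big).$$

A *zonoid* is a limit of zonotopes. Ellipsoids are zonoids, and so are limits of zonoids. We use two standard facts about a zonoid $\mathcal Z$.

- **(Z1)** The set on which a linear functional attains its maximum over $\mathcal Z$ is a zonoid and a Minkowski summand of $\mathcal Z$ [14, Sec. 3.5].
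- **(Z2)** For all vectors $a,b,c$, the function $\ell=\ell_{\mathcal Z}$ satisfies Hlawka's inequality
$$\ell(a)+\ell(b)+\ell(c)+\ell(a+b+c)\ge \ell(a+b)+\ell(a+c)+\ell(b+c).$$

For a zonotope, (Z2) is the sum over the generators of the same inequality for absolute values of real numbers. It passes to limits.

### 2.2 System model

As in [1], consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^{n_y}$, a known input, and $x_1\in\langle\bar x_1,E_1\rangle$. At each time, a process mode $i_t$ and an output mode $j_t$ are drawn independently from finite sets with fixed positive probabilities. The noises are then arbitrary elements
$$w_t\in\langle\mu_{i_t},Q_{i_t}\rangle,\qquad v_t\in\langle\rho_{j_t},R_{j_t}\rangle,$$
where $R_jR_j^\top\succ0$ for every $j$. A *history* of length $t$ is a sequence $h=(j_1,i_1,\dots,i_{t-1},j_t)$.

The *nominal trajectory* of $h$ is obtained by placing the initial state and all noises at their centers. Subtracting it from the states, outputs and estimates removes the input and the centers. We do so throughout, except in Corollary 1.

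### 2.3 Problem statement

**Definition 1 (Inflated consistency).** For $\kappa\ge1$, a history $h$ and data $y_{1:t}$, let $\mathcal X^\kappa_{1|0}=\kappa\langle0,E_1\rangle$ and
$$\mathcal X^\kappa_{t|t}=\{x\in\mathcal X^\kappa_{t|t-1}:y_t-Cx\in\kappa\langle0,R_{j_t}\rangle\},\qquad \mathcal X^\kappa_{t+1|t}=A\mathcal X^\kappa_{t|t}+\kappa\langle0,Q_{i_t}\rangle .$$
The history is *$\kappa$-consistent* with the data if $\mathcal X^\kappa_{t|t}\ne\emptyset$.

For $\kappa=1$, this is consistency in the sense of [1].

**Definition 2 (Zonoid filter).** A *zonoid filter* assigns to each history of length $t$ and each record $y_{1:t}$ a set $\mathcal Z_{t|t}$, which is a zonoid or empty, such that
$$\mathcal Z_{t|t}\supseteq\{x\in\mathcal Z_{t|t-1}:y_t-Cx\in\langle0,R_{j_t}\rangle\}.\tag{1}$$
Here $\mathcal Z_{1|0}=\langle0,E_1\rangle$ and $\mathcal Z_{t+1|t}=A\mathcal Z_{t|t}+\langle0,Q_{i_t}\rangle$. The history *survives* if $\mathcal Z_{t|t}\neq\emptyset$. The filter is *$\kappa$-complete up to $N$* if, for every data record, every surviving history of length at most $N$ is $\kappa$-consistent.

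The set $\mathcal Z_{t|t}$ may depend in any way on the modes and data seen so far. The only restriction is (1), which says that each step encloses the exact update of the previous enclosure. The data are arbitrary, as is appropriate for fault detection. The falsification gap is the infimum of the $\kappa$ for which the filter is $\kappa$-complete. We address two problems.

- **P1** Find gains for which the ZMF has a gap bounded independently of the horizon.
- **P2** Determine how the smallest achievable gap grows with the state dimension.

## 3 The zonotopic mixture filter

Along each history, the ZMF starts from $\hat x_{1|0}=0$ and $E_{1|0}=E_1$, and computes
$$\begin{aligned}\nu_t&=y_t-C\hat x_{t|t-1},\\ \hat x_{t|t}&=\hat x_{t|t-1}+G_t\nu_t,& E_{t|t}&=[(I-G_tC)E_{t|t-1},\ G_tR_{j_t}],\\ \hat x_{t+1|t}&=A\hat x_{t|t},& E_{t+1|t}&=[AE_{t|t},\ Q_{i_t}].\end{aligned}\tag{2}$$
The history is kept as long as
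$$\nu_t\in\langle0,[CE_{t|t-1},R_{j_t}]\rangle.\tag{3}$$
The weights are the prior probabilities of the kept histories, normalized to sum to one [1, Thm. 1].

Let $\mathcal Z_{t|t}=\langle\hat x_{t|t},E_{t|t}\rangle$ for kept histories and $\mathcal Z_{t|t}=\emptyset$ otherwise. Test (3) says exactly that the right side of (1) is nonempty. Any $x$ in that set satisfies
$$x-\hat x_{t|t}=(I-G_tC)(x-\hat x_{t|t-1})-G_t(y_t-Cx),$$
so the ZMF is a zonoid filter for any gains. Generator reduction preserves this property, since it only enlarges sets. We call the filter (2)–(3), with no generator or mixture reduction, *unreduced*.

The gain proposed in [1] minimizes the Frobenius radius. With $P=E_{t|t-1}E_{t|t-1}^\top$, it is
$$G_t=PC^\top(CPC^\top+R_{j_t}R_{j_t}^\top)^{-1}.\tag{4}$$
This gain does not solve P1.

**Proposition 1.** *Let $A=C=E_1=R=1$ and $Q=0$, with a single mode. If the unreduced ZMF with gain (4) is $\kappa$-complete up to $N$, then $\kappa>\ln N$.*

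*Proof.* By induction, $P=1/t$ and $G_t=1/(t+1)$ at time $t$, and $\langle0,E_{t|t-1}\rangle=[-1,1]$. Thus (3) reads $|\nu_t|\le2$. Let $H_t=1+\frac12+\dots+\frac1t$ and $y_t=2H_t$. Then $\hat x_{t|t-1}=2H_t-2$ and $\nu_t=2$, so the history survives. It is $\kappa$-consistent only if $y_N\le2\kappa$, which gives $\kappa\ge H_N>\ln N$. $\square$

If a second, sufficiently wide output mode of probability below $1/2$ is added, the model itself can generate these data. The history above then has the largest weight in the mixture.

## 4 A gain with a horizon-independent gap

In Proposition 1, each innovation is easy to explain by itself, but all the explanations draw on the same bound. To prevent this, we maintain a set of states that are consistent under the inflated bounds, and use part of it to explain each innovation. The set is divided into levels. A level that is used drops to the level below, and a dimension count limits the number of drops.

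### 4.1 Ladders

**Definition 3 (Ladder).** A *ladder* of length $m$ is a sequence of centered zonotopes $\mathcal S_1,\dots,\mathcal S_m$ such that $\mathcal S_1+\dots+\mathcal S_i$ spans a space of dimension at most $i$, for every $i$. Its *hull* and its *reserve* are
$$\mathcal O=\sum_{i=1}^m\mathcal S_i,\qquad \mathcal Y=\sum_{i=1}^m20^i\mathcal S_i .$$

The next lemma updates a ladder after an exact scalar measurement.

**Lemma 1.** *Consider a ladder of length $m$ and a vector $c$ with $L:=\ell_{\mathcal O}(c)>0$. There exist a vector $g$ with $c^\top g=1$ and a ladder of length $m-1$ contained in $c^\perp$, with hull $\mathcal O^+$ and reserve $\mathcal Y^+$, such that*
$$(I-gc^\top)\mathcal O\subseteq\mathcal O^+,\qquad L[\pm g]+\mathcal Y^+\subseteq\mathcal Y.\tag{5}$$

*Proof.* See Appendix A, where the construction is explicit. $\square$

The second inclusion holds with no multiplicative loss, so the lemma can be applied indefinitely.

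### 4.2 The ladder gain

For an output mode $j$, let $\|\cdot\|_j$ be the norm with unit ball $\langle0,R_j\rangle$, and let $r=\operatorname{rank}C\le n$. Auerbach's lemma [15, Prop. 1.c.3] and the Hahn–Banach theorem give a basis $z_1,\dots,z_r$ of the range of $C$ and vectors $f_1,\dots,f_r$ such that $\|z_k\|_j=1$, $f_k^\top z_l=\delta_{kl}$, and $|f_k^\top v|\le\|v\|_j$ for all $v$. In particular,
$$\|z\|_j\le\sum_{k=1}^r|f_k^\top z|\quad\text{for all } z\in\operatorname{range}C.\tag{6}$$
These vectors are fixed once for each output mode.

Each history carries a ladder of length $n$ in $\mathbb R^n$. Initially $\mathcal S_n=\langle0,E_1\rangle$, and the other levels are $\{0\}$.

*Measurement update.* Take the vectors $f_k$ of mode $j_t$ and set $G^{(0)}=0$. For $k=1,\dots,r$:

1. Form the ladder $\mathcal S_1\times\{0\},\dots,\mathcal S_n\times\{0\},\{0\}\times[-1,1]$ in $\mathbb R^{n+1}$, and apply Lemma 1 with $c=(C^\top f_k,1)$.
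2. Delete the last coordinate from the resulting vector and ladder. This gives a vector $g_k$ and the new ladder in $\mathbb R^n$.
3. Set $G^{(k)}=G^{(k-1)}+g_kf_k^\top(I-CG^{(k-1)})$.

The *ladder gain* is $G_t=G^{(r)}$.

*Time update.* Replace every $\mathcal S_i$ by $A\mathcal S_i$, and then add $\langle0,Q_{i_t}\rangle$ to $\mathcal S_n$.

The gain depends on the modes seen so far, but not on the data or the horizon.

**Theorem 1 (Converse to falsification).** *Let $\kappa_n=(n+1)20^{n+1}$, and run the unreduced ZMF with the ladder gain. For every model of Section 2.2, every $t$ and every data record, each surviving history satisfies*
$$\mathcal X^1_{t|t}\subseteq\langle\hat x_{t|t},E_{t|t}\rangle\subseteq\mathcal X^{\kappa_n}_{t|t}.$$
*In particular, the filter is $\kappa_n$-complete up to every horizon.*

*Proof.* The first inclusion follows from (1) by induction. Since $\mathcal O\subseteq\mathcal Y$, the second follows once we show that
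$$\langle0,E\rangle\subseteq\mathcal O,\qquad \hat x+\mathcal Y\subseteq\mathcal X^{\kappa_n}\tag{7}$$
at every stage of a surviving history. This holds initially because $20^n\le\kappa_n$. The time update preserves it, since the hull becomes $A\mathcal O+\langle0,Q_{i_t}\rangle$ and the reserve becomes $A\mathcal Y+20^n\langle0,Q_{i_t}\rangle$.

Consider a measurement update with mode $j$, and let $\hat x,E$ denote the predicted quantities. Let $\mathcal O^{(k)}$ and $\mathcal Y^{(k)}$ be the hull and reserve after $k$ scalar steps, and put $L_k=\ell_{\mathcal O^{(k-1)}}(C^\top f_k)+1$. The first inclusion in (5) gives
$$e\in\mathcal O^{(k-1)},\ |\eta|\le1\ \Longrightarrow\ e-g_k(f_k^\top Ce+\eta)\in\mathcal O^{(k)}.\tag{8}$$
The lifted reserve is $\mathcal Y^{(k-1)}\times20^{n+1}[-1,1]$, and $c^\top$ takes the value $\theta$ on $\theta g+\mathcal Y^+$. The second inclusion therefore gives
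$$e\in\mathcal Y^{(k)},\ |\theta|\le L_k\ \Longrightarrow\ g_k\theta+e\in\mathcal Y^{(k-1)},\quad|\theta-f_k^\top C(g_k\theta+e)|\le20^{n+1}.\tag{9}$$

Take any $e\in\langle0,E\rangle$ and any $v$ with $\|v\|_j\le1$. Put $\nu=Ce+v$ and
$$e^{(k)}=e-G^{(k)}\nu,\qquad\theta_k=f_k^\top(I-CG^{(k-1)})\nu=f_k^\top Ce^{(k-1)}+f_k^\top v .$$
Then $e^{(k)}=e^{(k-1)}-g_k\theta_k$. By (8) and induction, $e^{(k)}\in\mathcal O^{(k)}$ and $|\theta_k|\le L_k$. The vectors $e^{(r)}$ fill $\langle0,E_{t|t}\rangle$, which proves the first part of (7).

Since (3) holds, we may choose $e$ and $v$ so that $\nu=\nu_t$. With $\hat x^{(k)}=\hat x+G^{(k)}\nu_t$, we then have $\theta_k=f_k^\top(y_t-C\hat x^{(k-1)})$ and $\hat x^{(k)}=\hat x^{(k-1)}+g_k\theta_k$. By (9),
$$\hat x^{(k)}+\mathcal Y^{(k)}\subseteq\{x\in\hat x^{(k-1)}+\mathcal Y^{(k-1)}:|f_k^\top(y_t-Cx)|\le20^{n+1}\}.$$
Hence every $x\in\hat x_{t|t}+\mathcal Y^{(r)}$ lies in $\mathcal X^{\kappa_n}_{t|t-1}$ and satisfies all $r$ of these inequalities. Write $y_t-Cx=v+z$, where $z=C(\hat x+e-x)$. Then $|f_k^\top z|\le20^{n+1}+1$, and (6) yields
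$$\|y_t-Cx\|_j\le1+n(20^{n+1}+1)\le\kappa_n .$$
Thus $x\in\mathcal X^{\kappa_n}_{t|t}$, which proves the second part of (7). $\square$

**Remark 1.** The proof also applies to time-varying matrices. For $n=n_y=1$ and $C=1$, the rule takes $G_t=1$ when the predicted interval is at least ten times as wide as the noise interval, and $G_t=0$ otherwise. It rejects the record of Proposition 1 at $t=2$. One may also run it alongside (4) and discard a history when either test fails. The survivors are still $\kappa_n$-consistent.

### 4.3 Relation to the exact and discrete Bayes filters

By Theorem 1, the set of survivors lies between those of the exact filters for the original and inflated models. In particular, the mixture becomes empty no later than the first time at which the inflated model cannot explain the data. This is a converse to the fault detection property in [1].

Theorem 1 also strengthens the link with the discrete Bayes filter. That filter assumes the initial state and noises equal their centers, so it restricts the prior to the histories whose nominal output equals the data. In [1, Thm. 2], the ZMF reproduces its weights below a dispersion threshold defined for a fixed horizon. With the ladder gain, one threshold serves all horizons.

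**Corollary 1.** *Scale all generator matrices by $\varepsilon$, and run the unreduced ZMF with the ladder gain. There is $\varepsilon^*>0$, depending only on the model, with the following property. If $0<\varepsilon<\varepsilon^*$ and the data are the nominal output of some history, then the ZMF weights equal those of the discrete Bayes filter at all times.*

*Proof.* Histories whose nominal output equals the data are consistent, so they survive. Conversely, let $h$ survive, and let $\delta_s$ be the data minus the nominal output of $h$. With $\sum_{k=0}^n\chi_kz^k$ the monic characteristic polynomial of $A$, define
$$p_s=\delta_s\quad(s\le n),\qquad p_s=\sum_{k=0}^n\chi_k\delta_{s-n+k}\quad(s>n).$$
Regard $\delta$ as an output of the system without input. By the Cayley–Hamilton theorem, $p_s$ is one of finitely many linear functions of the initial state and of the noises at the last $n+1$ times or fewer.

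The sequence $\delta$ is generated by a zero initial state and noises that are differences of mode centers. Hence $p_s$ lies in a finite set that depends only on the model. By Theorem 1, $\delta$ is also generated by an initial state and noises of size $O(\kappa_n\varepsilon)$. Hence $\|p_s\|\le c\varepsilon$, where $c$ depends only on the model. For small $\varepsilon$, this forces every $p_s$ to vanish, and so $\delta=0$. $\square$

## 5 An exponential lower bound

We now show that no zonoid filter avoids exponential growth. The basic loss comes from (Z2): a zonoid containing an octahedron is at least $3/2$ times as wide as the octahedron along one of its facet normals. To compound this loss, we use the modes to assemble a new octahedron from coordinates that the filter already overestimates. The difficulty is to keep those coordinates jointly overestimated while further ones are produced, and (Z1) resolves it.

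**Theorem 2 (Lower bound for all zonoid filters).** *Let $1\le\kappa<(6/5)^{\lfloor(n-1)/4\rfloor}$. There exist a model of Section 2.2, with $A=C=I_n$ and all centers zero, and a horizon $N$, such that no zonoid filter is $\kappa$-complete up to $N$.*

### 5.1 Moves and closed families

Fix a positive integer $q$, and set $e_0=0$. A *move* is a pair $(i,c)$, where $i\in\{0,\dots,n\}$ and $c$ is a nonzero integer vector with $\|c\|_\infty\le q+2$. If $i\ge1$, we require $c_i\ne0$. The move acts on compact convex sets containing the origin by
$$\mathsf M\mathcal K=(\mathcal K+\mathbb Re_i)\cap\{x:|c^\top x|\le1\}.$$
Moves are monotone under inclusion. They also satisfy
$$\mathcal K_k\to\mathcal K,\quad\mathcal K_k'\to\mathcal K',\quad\mathsf M\mathcal K_k\subseteq\mathcal K_k'\quad\Longrightarrow\quad\mathsf M\mathcal K\subseteq\mathcal K'.\tag{10}$$
Indeed, each $x\in\mathsf M\mathcal K$ is a limit of points $x_k\in\mathcal K_k+\mathbb Re_i$. The points $x_k/\max(1,|c^\top x_k|)$ lie in $\mathsf M\mathcal K_k$ and also tend to $x$.

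In the following definition, $\mathcal K$ stands for a set inside the filter's enclosure, and $\mathcal X$ for a bound on the exact set.

**Definition 4 (Closed family).** Let $\mathscr F$ be a family of pairs $(\mathcal K,\mathcal X)$ of compact convex sets containing the origin, with $\mathcal X\subseteq\mathcal B_n$. It is *closed* if the following hold.

- **(F1)** It contains $(\{0\},\mathcal B_n)$, and membership is preserved by shrinking $\mathcal K$ or enlarging $\mathcal X$ within $\mathcal B_n$.
- **(F2)** For each $\mathcal X$, the collection $\{\mathcal K:(\mathcal K,\mathcal X)\in\mathscr F\}$ is compact.
- **(F3)** If $(\mathcal K,\mathcal X)\in\mathscr F$, then $(\mathcal Z,\mathcal X)\in\mathscr F$ for some zonoid $\mathcal Z\supseteq\mathcal K$.
- **(F4)** If $(\mathcal K,\mathcal X)\in\mathscr F$ and a move satisfies $\mathsf M\mathcal X\subseteq\mathcal B_n$, then $(\mathsf M\mathcal K,\mathsf M\mathcal X)\in\mathscr F$.

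**Lemma 2.** *Let $\gamma>1$ and $q$ satisfy*
$$\frac{3q}{2(q+2)}\Big(2-\gamma-\frac2q\Big)\ge\gamma.\tag{11}$$
*If $d\ge0$ is an integer and $n\ge4d+1$, then every closed family in $\mathbb R^n$ contains a pair $(\mathcal K,\mathcal B_n)$ with $\ell_{\mathcal K}(e_i)\ge\gamma^d$ for some $i$.*

*Proof.* See Appendix B. $\square$

### 5.2 Proof of Theorem 2

Let $d=\lfloor(n-1)/4\rfloor$. For any $\gamma\in(1,6/5)$, condition (11) holds for all large $q$. Choose $\gamma$ and $q$ so that, in addition,
$$\gamma^d>\bar\kappa:=\kappa(1+1/q).$$

*The model.* Let $A=C=E_1=I_n$, with process modes $\Lambda[\pm e_i]$ for $i=0,\dots,n$. For each vector $c$ allowed in a move, include the output mode $\mathcal V_c$ given by $[\pm c/\|c\|_2^2]$ plus a centered cube of side $2\Lambda$ spanning $c^\perp$. The mode probabilities are arbitrary. There are finitely many moves, so we can fix $\Lambda$ large enough that
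$$(\mathcal K+\Lambda[\pm e_i])\cap\mathcal V_c=\mathsf M\mathcal K\tag{12}$$
for all moves and all $\mathcal K\subseteq\bar\kappa\mathcal B_n$.

A *play* is a history, paired with zero data, that meets three conditions. Its first output mode is $\mathcal V_{e_1}$, each later pair of process and output modes is a move, and all its exact sets $\mathcal X^1_{s|s}$ lie in $\mathcal B_n$. Write $\mathcal X(h)$ for the last exact set of a play $h$.

*Completeness bounds the enclosures.* Suppose that, for every $N$, some zonoid filter is $\kappa$-complete up to $N$. Let $\mathcal Z^N(h)$ be its enclosure on a play of length $t<N$. By (1), this set contains the origin.

Take $z\in\mathcal Z^N(h)$. Extend $h$ by the zero process mode and the output mode $\mathcal V_{qe_i}$, and set $y_{t+1}=z$. The extension survives by (1), so it is $\kappa$-consistent. With zero data, $\mathcal X^\kappa_{t|t}=\kappa\mathcal X(h)\subseteq\kappa\mathcal B_n$, and therefore $|z_i|\le\kappa+\kappa/q$. Thus $\mathcal Z^N(h)\subseteq\bar\kappa\mathcal B_n$.

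*Passing to a closed family.* There are countably many plays. By Blaschke's selection theorem and a diagonal argument, along a subsequence of $N$ the sets $\mathcal Z^N(h)$ converge to zonoids $\mathcal Z(h)\subseteq\bar\kappa\mathcal B_n$ for all plays. If a play $h'$ extends $h$ by a move $\mathsf M$, then (1), (10) and (12) give
$$\mathcal X(h')=\mathsf M\mathcal X(h),\qquad\mathcal Z(h')\supseteq\mathsf M\mathcal Z(h).$$

Let $(\mathcal K,\mathcal X)\in\mathscr F$ when $\mathcal K$ is contained in a limit of sets $\mathcal Z(h_k)$ with $\mathcal X(h_k)\subseteq\mathcal X$. For each $\mathcal X$, these limits form a compact collection of zonoids, which is nonempty for $\mathcal X=\mathcal B_n$. This gives (F1)–(F3). For (F4), extend each $h_k$ by the move, pass to a convergent subsequence, and apply (10).

Lemma 2 now gives a subset of $\bar\kappa\mathcal B_n$ with a coordinate half-width of at least $\gamma^d>\bar\kappa$, a contradiction. $\square$

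**Remark 2.** Let $\kappa^\star(n)$ be the infimum of the $\kappa$ such that, for every model with $n$ states and every horizon, some zonoid filter is $\kappa$-complete. Theorems 1 and 2 give
$$(6/5)^{\lfloor(n-1)/4\rfloor}\le\kappa^\star(n)\le(n+1)20^{n+1}.$$
The lower bound does not apply to constrained zonotopes [6], which need not be zonoids. Nor does it apply to methods that recompute the enclosure from past data, which need not satisfy (1).

## 6 Modes with shared generator matrices

The modes in Theorem 2 differ only in their generator matrices. We now consider the opposite case, $Q_i=Q$ and $R_j=R$ for all modes, which includes the load-frequency example of [1]. After the nominal trajectory is subtracted, all histories obey the same model, so one gain sequence can be designed in advance.

We need a time-varying form of the Boyd–Doyle inequality [12]. Below, $\|\cdot\|_F$ is the Frobenius norm.

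**Lemma 3.** *Let $T=(T_{ts})$ be a finite block matrix with $\|T\|_2\le1$. Suppose that each submatrix $(T_{ts})_{s<\tau\le t}$ has rank at most $n$. Then all nonnegative vectors $\alpha,\beta$ of Euclidean norm one satisfy*
$$\sum_{s<t}\alpha_t\beta_s\|T_{ts}\|_F\le2n .$$

*Proof.* See Appendix C. $\square$

**Theorem 3 (Polynomial gap).** *Suppose that $Q_i=Q$ and $R_j=R$ for all modes. For every horizon $N$ and every $\kappa>(2n+\sqrt{n_y})^2$, there exist gains $G_1,\dots,G_N$, independent of the history and the data, for which the unreduced ZMF is $\kappa$-complete up to $N$.*

*Proof.* Write $x_1=E_1\xi_0$, $v_t=R\xi_t^v$ and $w_t=Q\xi_t^w$. Stack the blocks $\xi_0$ and $\xi_t=(\xi_t^v,\xi_t^w)$, $1\le t\le N$, into $\xi\in\mathbb R^p$. Let $\omega\in\mathbb R^p$ have positive entries summing to one, and put $\zeta=\operatorname{diag}(\omega)^{1/2}\xi$.

*A family of gains.* Take the Kalman gains of the auxiliary model in which $\zeta$ is standard Gaussian. Its innovation covariances $S_t$ are positive definite because $RR^\top\succ0$. The normalized innovations satisfy
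$$\bar\nu_t:=S_t^{-1/2}\nu_t=\sum_{s\le t}T_{ts}\zeta_s,\qquad TT^\top=I.$$
The innovations from time $\tau$ onward depend on the blocks $\zeta_s$ with $s<\tau$ only through $x_\tau-\hat x_{\tau|\tau-1}\in\mathbb R^n$. Hence Lemma 3 applies to $T$.

*Explaining the data.* Let $a_{ti}$ be column $i$ of block row $t$ of $T$. With these gains, the zonotope in (3) is the set of values of $\nu_t$ over $\|\xi\|_\infty\le1$. Passing the test therefore implies
$$\|\bar\nu_t\|_2\le r_t:=\sum_{i=1}^p\sqrt{\omega_i}\,\|a_{ti}\|_2.$$
Given a surviving history, pad its normalized innovations with zeros up to time $N$, and set $\zeta=T^\top\bar\nu$. Then $T\zeta=\bar\nu$. The innovations determine the data recursively, so the corresponding $\xi$ generates the data. Its $i$th entry has modulus at most
$$\lambda_i(\omega):=\omega_i^{-1/2}\sum_{t=1}^N\|a_{ti}\|_2\,r_t .$$
It remains to find $\omega$ with $\max_i\lambda_i(\omega)\le\kappa$.

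*An average bound.* Let $\beta_s^2$ be the sum of the $\omega_i$ over block $s$. By Cauchy–Schwarz, $r_t\le\sum_{s\le t}\beta_s\|T_{ts}\|_F$. Also $\|T_{tt}\|_F\le\sqrt{n_y}$. Lemma 3 with $\alpha=r/\|r\|_2$ gives $\|r\|_2\le2n+\sqrt{n_y}$, and hence
$$\sum_i\omega_i\lambda_i(\omega)=\|r\|_2^2\le(2n+\sqrt{n_y})^2.\tag{13}$$

*Choice of weights.* Fix $\delta\in(0,1)$, and let $\Delta$ be the set of weight vectors with all entries at least $\delta/p$. The map $\lambda$ is continuous on the compact convex set $\Delta$. The correspondence $\omega\mapsto\arg\max_{\omega'\in\Delta}\omega'^\top\lambda(\omega)$ thus has a closed graph and nonempty convex values, so it has a fixed point $\omega^*$ by Kakutani's theorem [16]. For each index, $\Delta$ contains a vector with mass at least $1-\delta$ on that index. Therefore
$$(1-\delta)\max_i\lambda_i(\omega^*)\le\sum_i\omega_i^*\lambda_i(\omega^*).$$
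Combining this with (13) and taking $\delta$ small completes the proof. $\square$

**Remark 3.** These gains come from the Kalman recursion behind (4), after a time-dependent rescaling of the columns of $E_1$, $Q$ and $R$. The zonotopes still use the unscaled generators. Proposition 1 shows that the rescaling cannot be omitted. The proof gives no efficient method for finding it.

## 7 Conclusions

This paper has determined what survival can certify in the zonotopic mixture filter. With the ladder gain and no reduction, every survivor explains the data under bounds inflated by a factor that depends only on the state dimension. In the worst case, that factor must be exponential for every zonoid filter. A polynomial factor is attainable when the modes share their generator matrices and the gains are designed for the horizon.

The results describe worst-case growth, and the constants are too large for direct use in design. Three questions remain open here: the base of the exponential, which lies between $(6/5)^{1/4}$ and $20$; the sharp order in Theorem 3; and the gap under the generator and mixture reductions of [1].

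## Appendix A: Proof of Lemma 1

Let $\mathcal U_i$ be the span of $\mathcal S_1+\dots+\mathcal S_i$, and set $\mathcal S_0=\{0\}$. Define
$$\ell_i=\ell_{\mathcal S_i}(c),\qquad L_i=\sum_{k\ge i}\ell_k,\qquad a_i=20^i\ell_i,\qquad s_i=\sum_{k\le i}a_k,\qquad b_i=20^iL_{i+1}.$$
Thus $L_1=L$, $s_0=b_m=0$, and $20b_{i-1}=a_i+b_i$. When $\ell_i>0$, let $\ell_ig_i$ be a point of $\mathcal S_i$ that maximizes $c^\top x$. Then $c^\top g_i=1$ and $\ell_i[\pm g_i]\subseteq\mathcal S_i$.

Let $j$ be the largest index with $a_j>2s_{j-1}$. It exists because the first nonzero $a_i$ qualifies. Set $g=g_j$, and define the *demands*
$$d_j=\tfrac{21}{20}b_j+b_{j-1}+s_{j-1}+L,\qquad d_i=\tfrac{21}{20}b_i\quad(j<i\le m).$$

*Step 1: bounding the demands.* Fix $i\ge j$ and put $\sigma=a_j+\dots+a_i$. We claim that
$$d_j+\dots+d_i\le\tfrac{19}{20}\sigma.\tag{14}$$
By the choice of $j$, we have $s_{j-1}\le\sigma/2$, so $s_i\le3\sigma/2$. For $k>i$, we have $a_k\le2s_{k-1}\le2\cdot3^{k-1-i}s_i$. Hence
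$$b_i=\sum_{k>i}20^{i-k}a_k\le\tfrac2{17}s_i\le\tfrac3{17}\sigma .$$
Let $\Sigma=b_{j-1}+\dots+b_i$. Summing $20b_{k-1}=a_k+b_k$ over $k=j,\dots,i$ gives $19\Sigma\le\sigma+20b_i$, so $\Sigma\le\sigma/4$. It follows that $b_{j-1}\le(\sigma+\Sigma)/20\le\sigma/16$. Finally, $L\le s_{j-1}/20+b_{j-1}$. Therefore
$$d_j+\dots+d_i\le\tfrac{21}{20}(\Sigma+s_{j-1})+b_{j-1}\le\tfrac{17}{20}\sigma,$$
which proves (14).

*Step 2: meeting the demands.* Give each level $k\ge j$ a supply of $\frac{19}{20}a_k$. By (14), the demands can be served in increasing order of $i$, each from unused supply at levels $j,\dots,i$. This yields numbers $\phi_{ik}\ge0$, for $j\le k\le i$, with
$$\sum_k\phi_{ik}=d_i,\qquad\sum_i\phi_{ik}\le\tfrac{19}{20}a_k.$$
Put $p_i=\sum_k\phi_{ik}g_k/d_i$ if $d_i>0$, and $p_i=g$ otherwise. Then $p_j=g$, $p_i\in\mathcal U_i$, $c^\top p_i=1$, and
$$\sum_{i\ge j}d_i[\pm p_i]\subseteq\sum_{k\ge j}(20^k-20^{k-1})\mathcal S_k.\tag{15}$$

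*Step 3: the new ladder.* For $i\ge j$, let $\Pi_i=I-p_ic^\top$, which projects onto $c^\perp$. Let $\mathcal T_i=\mathcal S_i+L_{i+1}[\pm p_i]$, which lies in $\mathcal U_i$ and has half-width $L_i$ along $c$. Define
$$\mathcal S_i^+=\begin{cases}\Pi_j\mathcal S_i,& i<j-1,\\ \Pi_j(\mathcal S_{j-1}+\mathcal T_j),& i=j-1,\\ \Pi_i\mathcal T_{i+1},& j\le i<m.\end{cases}$$
For $i<j-1$, the levels up to $i$ lie in $\Pi_j\mathcal U_i$. For $i\ge j-1$, they lie in $\mathcal U_{i+1}\cap c^\perp$, which has dimension at most $i$ because $g\in\mathcal U_{i+1}$. In particular $\mathcal S_0^+=\{0\}$, and $\mathcal S_1^+,\dots,\mathcal S_{m-1}^+$ is a ladder in $c^\perp$.

*Step 4: the hull.* For any centered zonotope $\mathcal K$,
$$\mathcal K\subseteq\Pi_i\mathcal K+\ell_{\mathcal K}(c)[\pm p_i],\qquad\Pi_i\mathcal K\subseteq\mathcal K+\ell_{\mathcal K}(c)[\pm p_i].\tag{16}$$
The first inclusion gives $\mathcal S_i+\mathcal T_{i+1}\subseteq\mathcal T_i+\mathcal S_i^+$ for $j\le i<m$. Iterating from $\mathcal T_m=\mathcal S_m$, we obtain
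$$\mathcal O\subseteq\sum_{i<j}\mathcal S_i+\mathcal T_j+\sum_{i=j}^{m-1}\mathcal S_i^+.$$
Applying $\Pi_j$, which fixes $c^\perp$, gives $\Pi_j\mathcal O\subseteq\mathcal O^+$.

*Step 5: the reserve.* The second inclusion in (16) gives
$$\begin{aligned}20^i\Pi_j\mathcal S_i&\subseteq20^i\mathcal S_i+a_i[\pm p_j]&&(i<j),\\ 20^{j-1}\Pi_j\mathcal T_j&\subseteq20^{j-1}\mathcal S_j+(b_j/20+b_{j-1})[\pm p_j],\\ 20^i\Pi_i\mathcal T_{i+1}&\subseteq20^i\mathcal S_{i+1}+(b_{i+1}/20)[\pm p_{i+1}]+b_i[\pm p_i]&&(j\le i<m).\end{aligned}$$
Add these inclusions and the segment $L[\pm p_j]$. Since $b_m=0$, the total coefficient of $[\pm p_i]$ is $d_i$. Thus
$$L[\pm g]+\mathcal Y^+\subseteq\sum_{i<j}20^i\mathcal S_i+\sum_{i\ge j}20^{i-1}\mathcal S_i+\sum_{i\ge j}d_i[\pm p_i].$$
By (15), the right side is contained in $\mathcal Y$. $\square$

## Appendix B: Proof of Lemma 2

Call a set *available* if it is contained in some $\mathcal K$ with $(\mathcal K,\mathcal B_n)\in\mathscr F$. The move $(i,e_i)$ fixes $\mathcal B_n$. By (F4), setting coordinate $i$ to zero therefore preserves availability. The same move applied to $\{0\}$ shows that $[\pm e_i]$ is available, which proves the case $d=0$.

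Let $d\ge1$, assume the lemma for $d-1$, and put $\rho=\gamma^{d-1}$. Suppose, for a contradiction, that
$$\ell_{\mathcal K}(e_i)<\gamma\rho\quad\text{for all } i \text{ and all }(\mathcal K,\mathcal B_n)\in\mathscr F.\tag{17}$$
Call the first four coordinates *stored* and the others *working*. Let $\pi$ be the projection onto the stored coordinates.

*Step 1: appending an interval.* Let $\mathcal S_0\subseteq\mathbb R^4$ be such that $\mathcal S_0\times\{0\}$ is available. We claim that there are a working coordinate $w$ and an interval $J$ for which $(\mathcal S_0\times\{0\})+Je_w$ is available. Moreover, $J$ has half-length $(2-\gamma)\rho$ and a midpoint of modulus at most $\gamma\rho$.

Among the sets $\mathcal S\supseteq\mathcal S_0$ with $(\mathcal S\times\{0\},\mathcal B_n)\in\mathscr F$, choose one of largest mean width. It exists by (F1) and (F2). It is maximal under inclusion, because mean width is strictly monotone on compact convex sets. Let $s$ be an exposed point of $\mathcal S$, that is, the unique maximizer of some linear functional. For a set $\mathcal K$ in the working space, define
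$$\widetilde{\mathcal K}=\operatorname{conv}\big((\mathcal S\times\{0\})\cup(\{s\}\times\mathcal K)\big).$$
Let $\mathscr F'$ consist of the pairs $(\mathcal K,\mathcal X)$ in $\mathbb R^{n-4}$ with $(\widetilde{\mathcal K},\mathcal B_4\times\mathcal X)\in\mathscr F$.

The family $\mathscr F'$ inherits (F1) and (F2). It satisfies (F4) because a move on the working coordinates obeys
$$\mathsf M\widetilde{\mathcal K}\supseteq\widetilde{\mathsf M\mathcal K},\qquad\mathsf M(\mathcal B_4\times\mathcal X)=\mathcal B_4\times\mathsf M\mathcal X.$$
For (F3), let $(\mathcal K,\mathcal X)\in\mathscr F'$, and take a zonoid $\mathcal Z\supseteq\widetilde{\mathcal K}$ with $(\mathcal Z,\mathcal B_4\times\mathcal X)\in\mathscr F$. Zeroing the working coordinates shows that $\pi\mathcal Z\times\{0\}$ is available. By maximality, $\pi\mathcal Z=\mathcal S$. The fiber $\{s\}\times\mathcal D$ of $\mathcal Z$ over $s$ is therefore the set of maximizers of a linear functional. By (Z1), $\mathcal D$ is a zonoid. Since $\mathcal K\subseteq\mathcal D$ and $\widetilde{\mathcal D}\subseteq\mathcal Z$, property (F3) follows.

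The induction hypothesis now gives $(\mathcal K,\mathcal B_{n-4})\in\mathscr F'$ and a working coordinate $w$ with $\ell_{\mathcal K}(e_w)\ge\rho$. Take $\mathcal Z$ and $\mathcal D$ as above for this pair. By (Z1), $\{0\}\times\mathcal D$ is a summand of $\mathcal Z$, so the fiber over *every* point of $\mathcal S$ contains a translate of $\mathcal D$. On each fiber, $x_w$ thus ranges over an interval of length at least $2\rho$.

By (17), the range of $x_w$ on $\mathcal Z$ lies in some interval $[m-\gamma\rho,m+\gamma\rho]$. Since $0\in\mathcal Z$, we have $|m|\le\gamma\rho$. Every subinterval of length at least $2\rho$ contains
$$J=[m-(2-\gamma)\rho,\ m+(2-\gamma)\rho].$$
Zeroing the other working coordinates proves the claim.

*Step 2: a five-dimensional box.* For a stored coordinate $i$, the move $(i,qe_i-(q-1)e_w)$ maps $\mathcal B_n$ into itself. Its image contains the points obtained by setting $x_i=(1-1/q)x_w$. Starting from $\mathcal S_0=\{0\}$, for $i=1,\dots,4$, apply Step 1, make this move, and zero $x_w$. Then apply Step 1 once more.

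The result is an available box in five coordinates, with all other coordinates zero. Its center $m$ satisfies $\|m\|_\infty\le\gamma\rho$, and its five half-lengths are at least
$$r=(1-1/q)(2-\gamma)\rho.$$
Relabel these coordinates as $1,\dots,5$ so that $|m_5|$ is largest.

*Step 3: cutting out an octahedron.* Choose signs one at a time so that $|\sigma_1m_1+\sigma_2m_2+\sigma_3m_3|\le|m_5|$. Put $f_i=\sigma_ie_i$ for $i=1,2,3$, and $f_0=f_1+f_2+f_3$. Consider
$$c^{(k)}=qf_0+(q-|k|)e_4+ke_5,\qquad k=-q,\dots,q.$$
Zero lies between the values of $m^\top c^{(k)}$ at $k=-q$ and $k=q$, and consecutive values differ by at most $2|m_5|$. Hence some $c=c^{(k)}$ satisfies $|c^\top m|\le\gamma\rho$.

Apply the move $(0,c)$, and let $\mathcal X$ be the image of $\mathcal B_n$. On $\mathcal X$, we have $|f_i^\top x|\le1+1/q$ for $i=0,\dots,3$. By (F4) and (F3), there is a zonoid $\mathcal Z$ with $(\mathcal Z,\mathcal X)\in\mathscr F$ that contains the intersection of the box with $c^\perp$. Put
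$$r'=r-\gamma\rho/q=(2-\gamma-2/q)\rho .$$
Let $z$ be supported on the first three coordinates, with $|f_i^\top z|\le r'$ for $i=0,\dots,3$. Then $|c^\top(m+z)|\le\gamma\rho+qr'=qr$. Varying coordinates 4 and 5 within the box changes $c^\top x$ by any amount in $[-qr,qr]$. Thus $\mathcal Z$ has a point whose first three coordinates are those of $m+z$.

Taking $z=\pm r'(f_1+f_2-f_3)$ and its permutations gives
$$\ell_{\mathcal Z}(f_i+f_j)\ge2r'\qquad(1\le i<j\le3).$$
By (Z2), some $f\in\{f_0,f_1,f_2,f_3\}$ satisfies $\ell_{\mathcal Z}(f)\ge3r'/2$.

*Step 4: conclusion.* The move $(4,(q+2)e_4-qf)$ maps $\mathcal X$ into $\mathcal B_n$, since it forces $(q+2)|x_4|\le1+q(1+1/q)$. The image of $\mathcal Z$ is therefore available. Its half-width along $e_4$ is at least
$$\frac q{q+2}\cdot\frac{3r'}2\ge\gamma\rho$$
by (11). This contradicts (17). $\square$

## Appendix C: Proof of Lemma 3

Divide $[0,1]$ into consecutive intervals of lengths $\alpha_t^2$, and let $t(u)$ be the index of the interval containing $u$. Define $s(v)$ in the same way from the lengths $\beta_s^2$. The sum in the lemma equals
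$$\iint_{s(v)<t(u)}\frac{\|T_{t(u)s(v)}\|_F}{\alpha_{t(u)}\beta_{s(v)}}\,du\,dv .$$

Consider a line $u+v=m$ that meets the region of integration. Along it, $t(u)$ is nondecreasing in $u$ and $s(m-u)$ is nonincreasing. Let $\tau$ be the least value of $t(u)$ on the part of the line within the region. Then $s(v)<\tau\le t(u)$ on all of that part.

The corresponding submatrix has rank at most $n$ and norm at most one. Its singular value decomposition gives $T_{ts}=U_tV_s$ for $s<\tau\le t$, with
$$\sum_t\|U_t\|_F^2\le n,\qquad\sum_s\|V_s\|_F^2\le n.$$
By Cauchy–Schwarz, the integral along the line with respect to $u$ is at most
$$\Big(\int\frac{\|U_{t(u)}\|_F^2}{\alpha_{t(u)}^2}\,du\Big)^{1/2}\Big(\int\frac{\|V_{s(v)}\|_F^2}{\beta_{s(v)}^2}\,dv\Big)^{1/2}\le n .$$
Integrating over $m\in[0,2]$ completes the proof. $\square$
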